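# Stability of metric regularity of strongly accretive operators with one-sided Lipschitz convex-valued perturbations in uniformly smooth Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** The classical stability theorems for metric regularity require a set-valued perturbation to be Lipschitz continuous. We show that a relaxed one-sided Lipschitz condition is enough when the unperturbed mapping is a strongly accretive, m-accretive operator in a uniformly smooth Banach space. If $1/\kappa$ is the constant of strong accretivity, $\mu$ is the one-sided constant and $\kappa\mu<1$, the modulus is again $\kappa/(1-\kappa\mu)$. The perturbation is assumed to be upper hemicontinuous, with nonempty closed convex bounded values. No compactness of the values, weak continuity or separability is needed. For bounded perturbations, the estimate survives with a small error when the set-valued part is replaced by the convex hull of its nearby values. In Hilbert spaces we also localize the solutions, and we prove solvability in the limiting case $\kappa\mu=1$ when a sublevel set of the residual is nonempty and bounded.

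**Keywords** Generalized equation · Metric regularity · Relaxed one-sided Lipschitz condition · Accretive operator · Variational inequality

## 1 Introduction

A set-valued mapping $\Phi:X\rightrightarrows Y$ between Banach spaces is *metrically regular* on $V\subset X\times Y$ with modulus $\kappa>0$ if

$$d\big(x,\Phi^{-1}(y)\big)\leqslant\kappa\, d\big(y,\Phi(x)\big)\quad\text{for all }(x,y)\in V.$$

Much of the usefulness of this property comes from its stability. Adding a Lipschitz function with constant $\mu<1/\kappa$ preserves it, with modulus $\kappa/(1-\kappa\mu)$ [9, 13]. Ioffe [14] obtained a global version for set-valued perturbations.

Adly, Ngai and Nguyen [1] proved a semi-local version and applied it to a Newton-type method. In their method the set-valued part of a generalized equation is replaced by a positively homogeneous derivative in the sense of Pang [17]. That derivative has finite outer norm, so the set-valued part is again of Lipschitz type. This rules out the jumps and infinite slopes which are common in variational problems.

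In this paper we ask whether it is enough to control the perturbation on one side. Let $J$ be the duality mapping of $X$, and consider

$$y\in A(x)+F(x),\tag{1}$$

where $A$ is m-accretive, for instance a normal cone mapping in a Hilbert space. We suppose that for all $x,x'$ and *every* $w\in F(x)$ there is *some* $w'\in F(x')$ with

$$\langle w'-w,J(x'-x)\rangle\geqslant c\|x'-x\|^2.\tag{2}$$

This is the relaxed one-sided Lipschitz condition [6, 8] for $-F$, with constant $-c$. In the language of [1, 17], the derivative of $F$ may take a whole half-space as its value.

When $c>0$ and (2) holds for all pairs $w,w'$, the solvability of (1) belongs to the theory of Minty [16] and Browder [5]. Surjectivity under the relaxed condition was studied by Donchev [6, 7] through the flow of the associated differential inclusion. For upper semicontinuous mappings with convex compact values in $\mathbb R^n$, Beyn and Rieger [3, 4] located a solution in an explicit ball, and the preimages were described in [10]. Rieger and Weth [19] extended the localization to separable Hilbert spaces by a Galerkin method, under an additional continuity hypothesis of compactness type.

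As far as we know, the infinite-dimensional solvability theorems for the relaxed condition all use compact values, some form of weak continuity, or a Lipschitz condition. The difficulty is that $w'$ in (2) depends on $w$. Minty's argument then leads to the pairing of two sequences which converge only weakly.

We remove these extra hypotheses. Let $X$ be uniformly smooth, and let $F$ be upper hemicontinuous, with nonempty closed convex bounded values, on an open set containing the closure of the domain of $A$. Suppose that (2) holds. We prove the following.

- If $c>0$, then $A+F$ is surjective and metrically regular with modulus $1/c$ (Theorem 1).
- If moreover $F$ is bounded, the estimate is uniformly stable when $F(x)$ is replaced by the convex hull of the values of $F$ near $x$ (Theorem 2).
- If $X$ is a Hilbert space and $c>0$, the localization of Beyn and Rieger holds up to an arbitrarily small error (Theorem 3).
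- If $X$ is a Hilbert space and $c=0$, then (1) is solvable as soon as a sublevel set of the residual is nonempty and bounded (Theorem 4). This gives a theorem of Hartman–Stampacchia type [12] for relaxed monotone mappings.

The proof has two ingredients. An Euler scheme with delayed selections produces points which solve (1) approximately after $F$ is averaged over a small ball. A comparison of different scales then shows that close to such a point there are points with the same property for arbitrarily smaller balls. Alternating the two steps gives a Cauchy sequence.

Section 2 contains the stability theorems. Section 3 is devoted to Hilbert spaces, and some examples are given in Section 4.

## 2 Stability of the Metric Regularity under One-Sided Conditions

All spaces are real. The open ball with center $x$ and radius $r$ is written $\mathbb B(x,r)$. The graph, domain and convex hull are denoted by $\operatorname{Gr}$, $\operatorname{dom}$ and $\operatorname{co}$, and $d(x,\emptyset)=+\infty$.

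Throughout, $X$ is a uniformly smooth Banach space. It is reflexive, and its duality mapping $J$, the gradient of $\frac12\|\cdot\|^2$, is uniformly continuous on bounded sets. Put $j(x)=J(x)/\|x\|$ for $x\neq0$, and

$$\omega(t)=\sup\big\{\|j(v)-j(u)\|:\ u\neq0,\ \|v-u\|\leqslant t\|u\|\big\},\qquad 0<t\leqslant\tfrac12.$$

Then $\omega(t)\to0$ as $t\to0$. Our constants depend on $X$ only through the modulus of continuity of $J$ on the unit ball.

The letter $A$ always denotes an m-accretive operator on $X$. This means that $\langle a-a',J(x-x')\rangle\geqslant0$ on its graph, and that $I+\lambda A$ is onto for $\lambda>0$. We use two standard facts [2].

- The Yosida approximation $A_\lambda=\lambda^{-1}(I-(I+\lambda A)^{-1})$ is accretive and $2/\lambda$-Lipschitz. It satisfies $A_\lambda(u)\in A(u-\lambda A_\lambda(u))$, and $A_\lambda(x+\lambda a)=a$ for $a\in A(x)$.
- If $a_k\in A(x_k)$, $x_k\to x$ in norm and $a_k\to a$ weakly, then $a\in A(x)$.

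**Definition 1** Let $\Omega\subset X$ be open, and let $F:\Omega\rightrightarrows X$ have nonempty values.

(i) $F$ is *relaxed accretive with constant $c$* on $U\subset\Omega$ if for all $x,x'\in U$ and $w\in F(x)$ there is $w'\in F(x')$ satisfying (2).

(ii) $F$ is *locally relaxed accretive with constant $c$* if, for each $c'<c$, every point of $\Omega$ has a neighborhood on which (i) holds with constant $c'$.

(iii) $F$ is *admissible* if its values are closed, convex and bounded, and it is upper hemicontinuous. The latter means that $x\mapsto\sup_{w\in F(x)}\langle w,p\rangle$ is upper semicontinuous for each $p\in X^*$.

We say that $F$ is bounded by $M$ if all elements of all its values have norm at most $M$. We set $F(x)=\emptyset$ outside $\Omega$ and, for $h>0$,

$$\Psi=A+F,\qquad F^h(x)=\operatorname{co}F\big(\mathbb B(x,h)\big),\qquad e_h(x)=d\big(0,A(x)+F^h(x)\big).$$

Note that $e_h(x)$ can only increase when $h$ decreases.

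**Remark 1** An admissible mapping is locally bounded. Indeed, if $x_k\to x\in\Omega$ and $w_k\in F(x_k)$, then $\sup_k\langle w_k,p\rangle<\infty$ for every $p$, and the uniform boundedness principle applies. Moreover,

$$x_k\to x\in\Omega,\quad h_k\to0,\quad y_k\in A(x_k)+F^{h_k}(x_k),\quad y_k\to y\quad\Longrightarrow\quad y\in\Psi(x).\tag{3}$$

To see this, write $y_k=a_k+w_k$ and pass to a subsequence along which $w_k\to w$ weakly. Upper hemicontinuity and separation give $w\in F(x)$. The second fact above gives $y-w\in A(x)$.

The main results are the following two theorems.

**Theorem 1 (semi-local and global metric regularity)** *Let $X$ be uniformly smooth and $A$ be m-accretive. Let $F:\Omega\rightrightarrows X$ be admissible and locally relaxed accretive with constant $c>0$. If $y\in\Psi(x)$ and $\mathbb B(x,r)\cap\overline{\operatorname{dom}A}\subset\Omega$, then*

$$\mathbb B(y,cr)\subset\Psi\big(\mathbb B(x,r)\big).\tag{4}$$

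*In particular, if $\overline{\operatorname{dom}A}\subset\Omega$, then $\Psi$ is surjective and metrically regular on $X\times X$ with modulus $1/c$.*

**Theorem 2 (approximation of the set-valued part)** *Let $X$ be uniformly smooth and $M,c,\alpha,\eta>0$. There is $h>0$, depending only on $X$ and these numbers, with the following property.*

*Let $A$ be m-accretive. Let $F:\Omega\rightrightarrows X$ be admissible, bounded by $M$, and relaxed accretive with constant $c$ on $\Omega$. If $\mathbb B(x,\alpha/c+\eta)\subset\Omega$ and*

$$d\big(y,A(x)+F^h(x)\big)<\alpha,$$

*then (1) has a solution in $\mathbb B(x,\alpha/c+\eta)$.*

The proofs rest on three lemmas. None of them requires continuity or convexity.

The first lemma compares a trajectory with its own past. Comparison of trajectories is the usual way of exploiting (2) for differential inclusions [6–8].

**Lemma 1** *Given $K,c,\alpha,\eta,h>0$, there is $h'>0$, depending only on these numbers and $X$, with the following property. Let $G$ be bounded by $K$ and relaxed accretive with constant $c$ on an open set containing $U=\mathbb B(x,\alpha/c+\eta)$. If $d(0,G^{h'}(x))<\alpha$, then $d(0,G^h(z))<\eta$ for some $z\in U$.*

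*Proof* Fix $t>0$ and then a positive integer $L$ such that

$$(\alpha+K)t<\eta,\qquad Kt<h,\qquad \alpha e^{-cLt}<\eta.$$

Let $\tau=t/N$. The integer $N$ and the number $h'\leqslant\eta$ will be chosen below. By assumption, there is a convex combination $y$ of finitely many vectors $y_l\in G(u_l)$, with $\|u_l-x\|<h'$, such that $\|y\|<\alpha$.

We construct a polygon $z:[0,(L+1)t]\to X$ with nodes $z_i=z(i\tau)$ by

$$z_0=x,\qquad z_{i+1}=z_i-\tau g_i,\qquad g_i\in G(z_i).\tag{5}$$

For $i<N$, take an index $l$ with

$$\langle y_l,J(z_i-x)\rangle\geqslant\langle y,J(z_i-x)\rangle\geqslant-\alpha\|z_i-x\|,$$

and choose $g_i$ so that $\langle g_i-y_l,J(z_i-u_l)\rangle\geqslant0$. For $i\geqslant N$, choose $g_i$ so that

$$\langle g_i-g_{i-N},J(z_i-z_{i-N})\rangle\geqslant c\|z_i-z_{i-N}\|^2.\tag{6}$$

These choices are possible as long as the polygon stays in $U$.

Put $D(s)=z(s+t)-z(s)$. The speed of the polygon is at most $K$, and $J$ is uniformly continuous on bounded sets. Hence, while the polygon stays in $U$, we have almost everywhere

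$$\frac12\frac{d}{ds}\|z(s)-x\|^2\leqslant\alpha\|z(s)-x\|+\beta\quad(s<t),\qquad \frac12\frac{d}{ds}\|D(s)\|^2\leqslant-c\|D(s)\|^2+\beta.$$

Here $\beta>0$ depends only on $X,K,c,\alpha,\eta,\tau,h'$, and it tends to zero as $\tau,h'\to0$.

By the first inequality, the derivative of $(\|z(s)-x\|^2+\beta)^{1/2}$ on $(0,t)$ is at most $\alpha+\sqrt\beta$. Thus $\|D(0)\|\leqslant\alpha t+(1+t)\sqrt\beta$. The second inequality gives $\|D(s)\|^2\leqslant e^{-2cs}\|D(0)\|^2+\beta/c$. Consequently,

$$\|D(kt)\|\leqslant\alpha te^{-ckt}+\beta',\qquad\text{where }\beta'=(1+t+c^{-1/2})\sqrt\beta.\tag{7}$$

Choose $N$ large and $h'$ small enough that

$$(\alpha+K)t+L\beta'<\eta,\qquad \alpha e^{-cLt}+\beta'/t<\eta.$$

Suppose that the polygon has stayed in $U$ up to time $kt$, where $k\leqslant L$. Summing (7) yields

$$\|z(kt)-x\|\leqslant\frac{\alpha t}{1-e^{-ct}}+L\beta'\leqslant\frac\alpha c+\alpha t+L\beta'.$$

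During the next interval of length $t$ the polygon moves by at most $Kt$, so it remains in $U$. The construction is therefore complete by induction.

Finally, $-D(Lt)/t$ is the average of the last $N$ vectors $g_i$. The corresponding nodes lie within $Kt<h$ of $z(Lt)$, so this average belongs to $G^h(z(Lt))$. By (7), its norm is less than $\eta$. □

**Lemma 2** *Given $M,c,\alpha,\eta,h>0$, there is $h'>0$, depending only on these numbers and $X$, with the following property. Let $F$ be bounded by $M$ and relaxed accretive with constant $c$ on an open set containing $U=\mathbb B(x,\alpha/c+\eta)$. If $e_{h'}(x)<\alpha$, then $e_h(z)<\eta$ for some $z\in U$.*

*Proof* We shall take $h'\leqslant\eta$, so $F$ may be restricted to $U$. Fix $\lambda>0$ with $\lambda(2M+\alpha+\eta)<\frac12\min\{h,\eta\}$, and set

$$K=2M+\alpha+\frac2\lambda\Big(\frac\alpha c+\eta\Big),\qquad h_1=\min\Big\{\frac h2,\frac{\lambda\eta}8\Big\}.$$

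Let $h'$ be given by Lemma 1 for the data $K,c,\alpha+c\eta/4,\eta/4,h_1$. Decrease it so that $h'\leqslant\min\{\eta,\lambda c\eta/8\}$.

Take $a\in A(x)$ and $w\in F^{h'}(x)$ with $\|a+w\|<\alpha$. Then $\|a\|\leqslant M+\alpha$. The mapping

$$G(u)=A_\lambda(u+\lambda a)+F(u)$$

is bounded by $K$ and relaxed accretive with constant $c$ on $U$. Since $A_\lambda(x+\lambda a)=a$, we have

$$d\big(0,G^{h'}(x)\big)<\alpha+2h'/\lambda\leqslant\alpha+c\eta/4.$$

Lemma 1 provides $u\in\mathbb B(x,\alpha/c+\eta/2)$ with $d(0,G^{h_1}(u))<\eta/4$. Put $a'=A_\lambda(u+\lambda a)$. There is then $w'\in F^{h_1}(u)$ with

$$\|a'+w'\|<\eta/4+2h_1/\lambda\leqslant\eta/2.$$

The point $z=u+\lambda(a-a')$ satisfies $a'\in A(z)$ and

$$\|z-u\|\leqslant\lambda(2M+\alpha+\eta)<\tfrac12\min\{h,\eta\}.$$

Hence $z\in U$, $w'\in F^h(z)$ and $e_h(z)<\eta$. □

Lemma 2 reduces the residual, but it passes from a fine scale $h'$ to a coarser scale $h$. The next lemma goes in the opposite direction, and it is the substitute for compactness.

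Its proof uses the fact that a residual of almost minimal norm determines a separating functional. The same fact underlies the work of Pazy [18] and of Kohlberg and Neyman [15] on the minimal displacement of nonexpansive mappings.

**Lemma 3** *Given $M,\eta>0$, there is $\theta\in(0,1)$, depending only on $M$, $\eta$ and $X$, with the following property. Let $F$ be bounded by $M$ and relaxed accretive with constant $0$ on an open set containing $\mathbb B(x,r)$. If $e_{\theta r}(x)<\alpha\leqslant M$, then for every $h>0$ there is $z\in\mathbb B(x,r)$ with $e_h(z)<\alpha+\eta$.*

*Proof* We may assume $\eta\leqslant M$. Choose $t\in(0,\frac12]$ with $11M\omega(t)\leqslant\eta/2$, and define

$$s=\frac{t\eta}{4M},\qquad\delta=\frac{s\eta}{16},\qquad\lambda=\frac t{32},\qquad n=\Big\lceil\frac{3M}\delta\Big\rceil,\qquad\theta=\lambda^n.$$

Take $a\in A(x)$ and $w\in F^{\theta r}(x)$ with

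$$\|a+w\|<\alpha.\tag{8}$$

Then $\|a\|\leqslant2M$. We suppose that the conclusion fails and derive a contradiction in four steps.

**Step 1: Choice of a Scale** For $0<\rho\leqslant r$ put

$$m(\rho)=\sup_{h>0}\ \inf_{z\in\mathbb B(x,\rho)}e_h(z).$$

This function is nonincreasing. It is at least $\alpha+\eta$ by our supposition. It is at most $3M$, because $e_h(x)\leqslant\|a\|+M$ for every $h$.

Among the $n$ numbers $r,\lambda r,\dots,\lambda^{n-1}r$ there is therefore one, say $\rho$, such that

$$m(\lambda\rho)\leqslant m(\rho)+\delta.\tag{9}$$

Write $m=m(\rho)$ and $\varepsilon=4m/\rho$. Fix $h>0$ so small that $\varepsilon h\leqslant\delta$ and

$$e_h(u)>m-\delta\quad\text{for all }u\in\mathbb B(x,\rho).\tag{10}$$

**Step 2: A Distant Point Whose Residual Points Back** Let $h'$ be given by Lemma 2 for the data $7M,\ \varepsilon,\ m+3\delta,\ \min\{\delta,\delta/\varepsilon\},\ h$. Decrease it so that $\varepsilon h'\leqslant\delta$ and $h'\leqslant\rho/2$. By (9), there is $z\in\mathbb B(x,\lambda\rho)$ with $e_{h'}(z)<m+2\delta$.

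Consider the mapping $u\mapsto F(u)+\varepsilon(u-z)$ on the ball $\mathbb B(z,\rho/2)\subset\mathbb B(x,\rho)$. It is bounded by $M+2m\leqslant7M$ and is relaxed accretive with constant $\varepsilon$. With this mapping in place of $F$, the residual at $z$ at scale $h'$ is less than $m+3\delta$. Since $(m+4\delta)/\varepsilon\leqslant\rho/2$, Lemma 2 applies.

We obtain $z'\in\mathbb B(x,\rho)$, $a'\in A(z')$ and $w'\in F^h(z')$ such that $y'=a'+w'$ satisfies

$$\varepsilon\|z-z'\|<m+4\delta,\qquad\|y'-\varepsilon(z-z')\|<\delta+\varepsilon h\leqslant2\delta.\tag{11}$$

Together with (10), this gives

$$m/2\leqslant m-\delta<\|y'\|<m+6\delta,\qquad\|a'\|\leqslant5M.\tag{12}$$

**Step 3: Separation at the Distant Point** Put $p=j(y')$, and let $b\in F(z')$ be arbitrary. The vector $y''=y'+s(b-w')$ belongs to $A(z')+F^h(z')$. It also satisfies

$$\|y''-y'\|\leqslant2Ms=t\eta/2\leqslant t\|y'\|.$$

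Using (10) and the definition of $\omega$, we find

$$m-\delta<\|y''\|\leqslant\|y'\|+s\langle b-w',j(y'')\rangle\leqslant\|y'\|+s\langle b-w',p\rangle+2Ms\,\omega(t).$$

By (12), $\langle b-w',p\rangle\geqslant-7\delta/s-2M\omega(t)$. Since $\langle y',p\rangle>m-\delta$ and $8\delta/s=\eta/2$, it follows that

$$\langle a'+b,p\rangle\geqslant m-\eta/2-2M\omega(t)\quad\text{for every }b\in F(z').\tag{13}$$

**Step 4: Separation Near $x$** Let $u\in\mathbb B(x,\lambda\rho)$. Then $\varepsilon\|u-z\|<8m\lambda=tm/4$, so (11) and (12) yield

$$\|\varepsilon(u-z')-y'\|<tm/4+2\delta\leqslant t\|y'\|.$$

Hence $u\neq z'$ and $\|j(u-z')-p\|\leqslant\omega(t)$.

For every $v\in F(u)$, relaxed accretivity gives $b\in F(z')$ with $\langle v-b,j(u-z')\rangle\geqslant0$. Thus

$$\langle v-b,p\rangle\geqslant-2M\omega(t).$$

In the same way, the accretivity of $A$ at the points $x$ and $z'$ gives $\langle a-a',p\rangle\geqslant-7M\omega(t)$. Adding these two inequalities to (13), we arrive at

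$$\langle a+v,p\rangle\geqslant m-\eta/2-11M\omega(t)\geqslant m-\eta\geqslant\alpha$$

for every $v\in F(\mathbb B(x,\lambda\rho))$. Since $\theta r\leqslant\lambda\rho$, the vector $w$ is a convex combination of such $v$. Hence $\langle a+w,p\rangle\geqslant\alpha$, which contradicts (8). □

*Proof of Theorem 2* Replacing $A$ by $A-y$, we assume $y=0$. Enlarging $M$, we assume $\alpha\leqslant M$.

We first claim that for $0<\gamma\leqslant M$ and $\xi>0$ there is $h(\gamma,\xi)>0$, depending otherwise only on $X,M,c$, with the following property. If

$$\mathbb B(u,\gamma/c+\xi)\subset\Omega\quad\text{and}\quad e_{h(\gamma,\xi)}(u)<\gamma,$$

then for *all* $\gamma',h''>0$ there is $u'\in\mathbb B(u,\gamma/c+\xi)$ with $e_{h''}(u')<\gamma'$.

Indeed, let $\theta$ be given by Lemma 3 for $M$ and $c\xi/3$, and put $h(\gamma,\xi)=\theta\xi/3$. Given $\gamma'$ and $h''$, let $h'$ be provided by Lemma 2 for the data $M,\ c,\ \gamma+c\xi/3,\ \min\{\gamma',\xi/3\},\ h''$. By Lemma 3, there is $z\in\mathbb B(u,\xi/3)$ with $e_{h'}(z)<\gamma+c\xi/3$. Lemma 2 then gives the required point $u'\in\mathbb B(z,\gamma/c+2\xi/3)$. This proves the claim.

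Now set

$$\xi_k=2^{-k-2}\eta,\qquad\gamma_0=\alpha,\qquad\gamma_k=\min\{M,c\xi_k\}\ \ (k\geqslant1),\qquad h_k=\min\{h(\gamma_k,\xi_k),\xi_k\},$$

and take $h=h_0$. Observe that

$$\sum_{k\geqslant0}\big(\gamma_k/c+\xi_k\big)\leqslant\alpha/c+3\eta/4.\tag{14}$$

Starting from $x_0=x$, the claim produces points $x_k$ with

$$e_{h_k}(x_k)<\gamma_k,\qquad\|x_{k+1}-x_k\|<\gamma_k/c+\xi_k.$$

By (14), all the balls involved lie in $\Omega$, and $(x_k)$ converges to some $x^*\in\mathbb B(x,\alpha/c+\eta)$. Since $h_k\to0$ and $\gamma_k\to0$, property (3) gives $0\in\Psi(x^*)$. □

*Proof of Theorem 1* We pass from local to semi-local openness by the usual argument based on Ekeland's principle (see [13]).

Let $y^*\in\mathbb B(y,cr)$. Choose $0<c'<c''<c$ and $0<r'<r$ with $\|y-y^*\|<c'r'$. By (3), the set

$$\Gamma=\{(u,v)\in\operatorname{Gr}\Psi:\ \|u-x\|\leqslant r'\}$$

is complete for the metric $\varrho((u,v),(u',v'))=\max\{\|u-u'\|,\|v-v'\|/c\}$. Ekeland's principle gives $(x_1,y_1)\in\Gamma$ such that $c'\|x_1-x\|\leqslant\|y-y^*\|$ and

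$$\|y_1-y^*\|\leqslant\|v-y^*\|+c'\varrho\big((u,v),(x_1,y_1)\big)\quad\text{for all }(u,v)\in\Gamma.\tag{15}$$

In particular, $\|x_1-x\|<r'$.

Suppose that $y_1\neq y^*$. Take $t\in(0,\|y_1-y^*\|)$ so small that $U=\mathbb B(x_1,t/c')$ lies in $\Omega\cap\mathbb B(x,r')$, and that $F$ is bounded and relaxed accretive with constant $c''$ on $U$. Let $v$ be the point of the segment $[y_1,y^*]$ at distance $t$ from $y_1$.

Choose $\alpha>t$ and $\eta>0$ with $\alpha/c''+\eta\leqslant t/c'$. Theorem 2, applied to the restriction of $F$ to $U$, gives $u\in U$ with $v\in\Psi(u)$. Then $c'\varrho((u,v),(x_1,y_1))<t$, while $\|v-y^*\|=\|y_1-y^*\|-t$. This contradicts (15).

Hence $y_1=y^*$, which proves (4). If $\overline{\operatorname{dom}A}\subset\Omega$, then the graph of $\Psi$ is nonempty and (4) holds for every $r>0$. The last assertion follows. □

Theorem 1 can be put in the customary form of a perturbation theorem.

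**Corollary 1** *Let $X$ be uniformly smooth, let $\kappa>0$, and suppose that $\Phi-\kappa^{-1}I$ is m-accretive. Let $G:X\rightrightarrows X$ be admissible and relaxed accretive with constant $-\mu$ on $X$. If $\kappa\mu<1$, then $\Phi+G$ is surjective and metrically regular on $X\times X$ with modulus $\kappa/(1-\kappa\mu)$.*

*Proof* Apply Theorem 1 with $A=\Phi-\kappa^{-1}I$, $F=\kappa^{-1}I+G$ and $c=\kappa^{-1}-\mu$. □

The next statement concerns the differentiability used in [1, 17]. Let $Z$ be a Banach space and $T:Z\rightrightarrows X$ be positively homogeneous. A mapping $S:Z\rightrightarrows X$ is strictly $T$-differentiable at $\bar z$ if, for every $\delta>0$ and all $z,z'$ sufficiently near $\bar z$,

$$S(z')\subset S(z)+T(z'-z)+\delta\|z'-z\|\,\mathbb B(0,1).$$

No bound on the outer norm of $T$ is imposed.

**Corollary 2** *Let $X$ be uniformly smooth. Suppose that near $\bar z$ the mapping $S:Z\rightrightarrows X$ is upper hemicontinuous with nonempty closed convex bounded values, and that it is strictly $T$-differentiable at $\bar z$. Assume that there are a bounded linear operator $B:X\to Z$ and $c>0$ such that*

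$$\langle w,J(u)\rangle\geqslant c\|u\|^2\quad\text{for all }u\in X\text{ and }w\in T(Bu).$$

*Then, for every $\bar y\in S(\bar z)$, the mapping $S$ is metrically regular on a neighborhood of $(\bar z,\bar y)$ with any modulus greater than $\|B\|/c$.*

*Proof* Let $0<c'<c$. By strict differentiability, there is $r_0>0$ such that, for all $z$ near $\bar z$, the mapping $u\mapsto S(z+Bu)$ is admissible and relaxed accretive with constant $c'$ on $\mathbb B(0,r_0)$. Theorem 1 with $A=0$ gives

$$\mathbb B(y,c'r)\subset S\big(\mathbb B(z,\|B\|r)\big)\quad\text{for }y\in S(z)\text{ and }0<r\leqslant r_0.$$

Openness at a linear rate around a point is equivalent to metric regularity with the reciprocal modulus [13]. □

## 3 Solvability of Generalized Equations in Hilbert Spaces

In this section $X$ is a Hilbert space. Then $J$ is the identity, and m-accretive means maximal monotone.

The first result says that $\Psi^{-1}$ inherits the relaxed inequality (2), up to an arbitrarily small error. With $\eta=0$, inequality (16) below would describe the ball of Beyn and Rieger [4], with center $x+(y^*-y)/(2c)$ and radius $\|y^*-y\|/(2c)$.

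**Theorem 3 (localization)** *Let $X$ be a Hilbert space, $A$ be maximal monotone, and $\overline{\operatorname{dom}A}\subset\Omega$. Let $F:\Omega\rightrightarrows X$ be admissible and locally relaxed accretive with constant $c>0$. For all $(x,y)\in\operatorname{Gr}\Psi$, $y^*\in X$ and $\eta>0$, there is $x^*\in\Psi^{-1}(y^*)$ such that*

$$\langle y^*-y,x^*-x\rangle\geqslant c\|x^*-x\|^2-\eta.\tag{16}$$

*Proof* Fix $c'\in(0,c)$, $\lambda>0$ and a positive integer $N$. Put

$$D=y^*-y,\qquad\Delta=D/N,\qquad\nu=\lambda/(\lambda+c').$$

We follow the moving target $y+k\Delta$ by proximal steps, starting from $(x_0,y_0)=(x,y)$.

Given $(x_k,y_k)\in\operatorname{Gr}\Psi$, write $r_k=y+k\Delta-y_k$. Theorem 1, applied to $\Psi+\lambda(\cdot-x_k)$ with target $y+(k+1)\Delta$, gives $(x_{k+1},y_{k+1})\in\operatorname{Gr}\Psi$ with

$$r_{k+1}=\lambda(x_{k+1}-x_k),\qquad\|x_{k+1}-x_k\|\leqslant\frac{\|r_k+\Delta\|}{\lambda+c'}.$$

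Thus $r_0=0$ and $\|r_{k+1}\|\leqslant\nu\|r_k+\Delta\|$. By induction, $\|r_k\|\leqslant\lambda\|\Delta\|/c'$. Squaring and summing, we also get

$$\sum_{k=0}^{N-1}\big(\|r_k\|^2-\nu^2\|r_k+\Delta\|^2\big)\leqslant0.$$

The function $r\mapsto\|r\|^2-\nu^2\|r+\Delta\|^2$ is convex because $\nu<1$. The mean of $r_0,\dots,r_{N-1}$ is $\lambda v/N$, where $v=x_{N-1}-x$. Jensen's inequality therefore gives $\|\lambda v\|\leqslant\nu\|\lambda v+D\|$. Expanding the squares, we obtain

$$c'\|v\|^2\leqslant\langle D,v\rangle+\frac{\|D\|^2}{2\lambda}.$$

Moreover, $\|v\|\leqslant\|D\|/c'$, and

$$\|y^*-y_{N-1}\|=\|r_{N-1}+\Delta\|\leqslant(1+\lambda/c')\|D\|/N.$$

By Theorem 1, there is $x^*\in\Psi^{-1}(y^*)$ with $\|x^*-x_{N-1}\|=O(1/N)$, for fixed $\lambda$ and $c'$. To obtain (16), choose $c'$ close to $c$, then $\lambda$ large, and finally $N$ large. □

We turn to $c=0$, which corresponds to $\kappa\mu=1$ in Corollary 1. Metric regularity can now be lost, as the zero mapping shows. An a priori bound nevertheless implies solvability.

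**Theorem 4 (the limiting case)** *Let $X$ be a Hilbert space, $A$ be maximal monotone, and $\overline{\operatorname{dom}A}\subset\Omega$. Let $F:\Omega\rightrightarrows X$ be admissible and locally relaxed accretive with constant $0$. If for some $s>0$ the set*

$$S=\{x\in X:\ d(0,\Psi(x))<s\}$$

*is nonempty and bounded, then $0\in\Psi(x^*)$ for some $x^*\in X$.*

*Proof* Suppose that $\Psi$ has no zero, and let $\|x\|\leqslant R$ on $S$. We select regularized solutions which are almost farthest from a center, and then move the center away from them. This device is modeled on Edelstein's construction of farthest points [11].

**Step 1: Regularized Solutions** Let $(x,y)\in\operatorname{Gr}\Psi$, $q\in X$ and $\varepsilon,\eta>0$. Theorem 3, applied to $\Psi+\varepsilon I$ with target $\varepsilon q$, gives $x'$ such that

$$y':=\varepsilon(q-x')\in\Psi(x'),\qquad\langle y'-y,x'-x\rangle\geqslant-\eta.\tag{17}$$

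The inequality can be written $\langle y'-y,\ y'-\varepsilon(q-x)\rangle\leqslant\varepsilon\eta$. Completing the square, we get

$$\|y'\|\leqslant\|y\|+\varepsilon\|q-x\|+\sqrt{\varepsilon\eta}.\tag{18}$$

Define

$$Z_\varepsilon(q)=\{x\in S:\ \varepsilon(q-x)\in\Psi(x)\},\qquad\rho(q)=\limsup_{\varepsilon\searrow0}\ \sup_{x\in Z_\varepsilon(q)}\|x-q\|.$$

Starting from a pair with $\|y\|<s$, we see from (17) and (18) that $Z_\varepsilon(q)\neq\emptyset$ for small $\varepsilon$. Hence $0\leqslant\rho(q)<\infty$.

We shall need the following implication:

$$y\in\Psi(x),\quad\|y\|<s,\quad q=x+ty,\quad t>0\quad\Longrightarrow\quad\rho(q)\geqslant\|x-q\|.\tag{19}$$

To prove it, use (17) with $\eta=\varepsilon\to0$. By (18), the points $x'$ eventually lie in $Z_\varepsilon(q)$. They are thus bounded, and $y'\to0$. Hence $\langle x-q,x'-x\rangle\geqslant-o(1)$, which gives $\|x'-q\|^2\geqslant\|x-q\|^2-o(1)$.

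**Step 2: Construction of a Sequence** Let $\delta_n=4^{-n}$ and $q_{-1}=q_0=0$. Given $q_{n-1}$ and $q_n$, the definition of $\rho$ allows us to choose $\varepsilon_n>0$ and $b_n\in Z_{\varepsilon_n}(q_n)$ such that

$$\varepsilon_n\big(1+R+\|q_{n-1}\|+\|q_n\|\big)<\min\{\delta_n,s/3\},\tag{20}$$

$$\|b_n-q_n\|^2\geqslant\rho(q_n)^2-\delta_n,\tag{21}$$

$$\|x-q_{n-1}\|^2\leqslant\rho(q_{n-1})^2+\delta_n\quad\text{for all }x\in Z_{\varepsilon_n}(q_{n-1}).\tag{22}$$

Put $y_n=\varepsilon_n(q_n-b_n)\in\Psi(b_n)$ and $q_{n+1}=2q_n-b_n$. By (20), $y_n\to0$.

**Step 3: Convergence** Fix $n$, and write $u=b_n-q_n=q_n-q_{n+1}$ and $v=b_{n+1}-b_n$. Since $q_{n+1}=b_n+2y_n/\varepsilon_n$, implication (19) gives $\rho(q_{n+1})\geqslant2\|u\|$. As $b_{n+1}-q_{n+1}=2u+v$, inequality (21) yields

$$4\langle u,v\rangle+\|v\|^2\geqslant-\delta_{n+1}.\tag{23}$$

Apply (17) to the pair $(b_{n+1},y_{n+1})$, with $q=q_n$, $\varepsilon=\varepsilon_{n+1}$ and $\eta=\varepsilon_{n+1}\delta_{n+1}$. By (18) and (20), the resulting point $x'$ lies in $Z_{\varepsilon_{n+1}}(q_n)$. With $w=x'-b_n$, the inequality in (17) becomes

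$$\|w-v\|^2\leqslant\langle u,w\rangle-\langle u,v\rangle+\delta_{n+1}.\tag{24}$$

By (22) and (21), $\|u+w\|^2\leqslant\|u\|^2+\delta_n+\delta_{n+1}$, that is,

$$2\langle u,w\rangle+\|w\|^2\leqslant\delta_n+\delta_{n+1}.\tag{25}$$

Substituting (23) and (25) into (24), we obtain

$$\|w-v\|^2+\tfrac12\|w\|^2-\tfrac14\|v\|^2\leqslant\delta_n.$$

The sum of the first two terms is at least $\frac13\|v\|^2$. Hence $\|b_{n+1}-b_n\|^2\leqslant12\cdot4^{-n}$, and $(b_n)$ converges to a point $x^*\in\overline{\operatorname{dom}A}$. By (3), $0\in\Psi(x^*)$, contrary to our supposition. □

**Corollary 3 (variational inequalities)** *Let $C$ be a nonempty closed convex bounded subset of a Hilbert space. Let $F$ be admissible and relaxed accretive with constant $0$ on an open set containing $C$. Then there are $x^*\in C$ and $w\in F(x^*)$ such that*

$$\langle w,x-x^*\rangle\geqslant0\quad\text{for all }x\in C.$$

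*Proof* Take for $A$ the normal cone mapping of $C$. The set $S$ of Theorem 4 is contained in $C$, and it is nonempty for large $s$. □

## 4 Some Illustrative Examples

**Example 1 (superposition operators)** Let $E\subset\mathbb R^n$ be measurable, let $1<p<\infty$, and let $X=L^p(E;\mathbb R^d)$, where $\mathbb R^d$ is Euclidean. This space is uniformly smooth.

Let $G:\mathbb R^d\rightrightarrows\mathbb R^d$ be admissible and relaxed accretive with constant $c>0$. Assume that $|w|\leqslant K|u|$ for $w\in G(u)$. If $E$ has finite measure, the bound $K(1+|u|)$ suffices. Define

$$F(x)=\{w\in X:\ w(\xi)\in G(x(\xi))\ \text{for a.e. }\xi\in E\}.$$

The values of $F$ are nonempty, closed, convex and bounded. The support function of $F(x)$ is the integral of the pointwise support functions. Upper hemicontinuity follows from Fatou's lemma, applied along dominated, almost everywhere convergent subsequences.

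Given $x,x'$ and $w\in F(x)$, the measurable selection theorem provides $w'\in F(x')$ with

$$(w'-w)\cdot(x'-x)\geqslant c|x'-x|^2\quad\text{a.e.}$$

Since $J(v)=\|v\|^{2-p}|v|^{p-2}v$, integration gives (2).

By Theorem 1, $A+F$ is surjective and metrically regular with modulus $1/c$ for every m-accretive $A$. The operator $A$ need not have a compact resolvent: one may take $A=-\Delta$ on $E=\mathbb R^n$. In this example a value $F(x)$ is compact only when it is a singleton.

**Example 2 (an explicit iteration)** Theorem 2 gives an error bound for the scheme (5)–(6). Let $A=0$, and let $F$ be admissible, bounded by $M$ and relaxed accretive with constant $c>0$ on $\mathbb B(x,\alpha/c+3\eta)$. Suppose that $d(0,F(x))<\alpha$.

Take $h$ from Theorem 2 for the data $M,c,c\eta,\eta$. Run the scheme of Lemma 1 with this $h$ and with tolerance $\min\{\eta,c\eta\}$. Its output $z$ satisfies $d(0,F^h(z))<c\eta$, and hence

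$$d\big(z,F^{-1}(0)\big)<2\eta.$$

Each step only requires a point of $F(z_i)$ in a given half-space. The number of steps depends only on $M,c,\alpha,\eta$ and the modulus of continuity of $J$. It does not depend on any modulus of continuity of $F$.

**Example 3 (the role of convexity)** On $\mathbb R$, let $F(x)=\{x+\operatorname{sign}x\}$ for $x\neq0$, and let $F(0)=\{-1,1\}$. This mapping is upper semicontinuous, has compact values and satisfies (2) with $c=1$, but it has no zero. Convexity of the values therefore cannot simply be omitted from our theorems, although it enters the proofs only through (3).

Two questions are not settled here. We do not know whether Theorem 4 holds in every uniformly smooth space, since its proof uses the inner product in an essential way. We also do not know how far uniform smoothness can be weakened in Theorem 1.
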